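\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ps}{\mathsf{P}_*}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bhbeta}{\boldsymbol{\widehat{\beta}}}
\newcommand{\hsigma}{\widehat{\sigma}}

\begin{document}

\title{\bf The Breakdown Value of Least Trimmed Squares\\
under Fast Symmetrization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust estimators are often applied to the pairwise differences of the
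$n$ cases. To save time, the cellLTS regression method uses only $kn$
pairs, taken from $k$ random permutations, but its breakdown value was
derived for all pairs. We ask how much breakdown is lost, and which
pairs lose the least. We treat the trimmed scale of the differences,
least trimmed squares regression on the differences, and the slopes of
cellLTS jointly with its response scale. The data are in general
position, and the outliers may be placed with knowledge of the pairs.
When first $n$ and then $k$ tends to infinity, the highest breakdown
value that any $kn$ pairs can give is $1/2-(\Ps+o(1))/\sqrt{8k}$, where
$\Ps\approx0.763$ is the Parisi constant. Random permutations attain
it. At the usual 25\% trimming they are not optimal: the best value is
then $1/4-(1+o(1))/(16k)$, attained by pairing within disjoint blocks.
The first result rests on a new extremal property of random regular
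graphs. In the same limit they minimize, among all graphs of the same
average degree, the gap between the densest and the sparsest half.
\end{abstract}

\section{Introduction}\label{sec:intro}

Taking pairwise differences is an old device in robust statistics. It
removes the location and makes skewed variables symmetric. It underlies
the scale estimator $Q_n$ \citep{RC93}, generalized S-estimators
\citep{CRH94}, and least trimmed differences regression \citep{SHH00},
which is least trimmed squares (LTS) \citep{R84} applied to the
differences. All of these can reach a breakdown value of 50\%. Recently
\citet{RR26} built the cellwise robust method cellLTS on the same
device, and derived its breakdown value.

The drawback is that there are $n(n-1)/2$ pairs. Following the idea of
incomplete U-statistics \citep{Blom76}, \citet{DN24} put the cases on a
circle and pair each of them with its $k$ successors. \citet{RR26}
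instead draw $k$ random circles and pair the neighbors on each, with
$k=20$ by default. Such choices have been judged by their variance and
by simulation. The variance does not separate them: for the average of
a kernel, all sets of $kn$ distinct pairs that use each case equally
often have the same, minimal, variance \citep[see][]{MA25}. To our
knowledge their effect on the breakdown value has not been studied.

A small example shows that there is an effect. Take 16 distinct
numbers, and estimate their scale from the $q$ smallest squared
differences. With all 120 pairs and $q=36$, it takes 8 replacements to
drive the scale to zero or to infinity. Now use only the 16 pairs of
neighbors on one circle. If $q\leqslant6$ we copy one value into the
next 6 positions, and the scale becomes zero. If $q\geqslant7$ we put
far outliers in 5 nonadjacent positions, which leaves only 6 clean
pairs, and the scale explodes. So the outliers can do harm by staying
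together or by spreading out, and good pairs must resist both.

We determine how well $kn$ pairs can do, for large $k$ and much larger
$n$. For the three trimmed estimators defined below, no choice of pairs
and of $q$ does better than
\[
 \frac12-\frac{\Ps+o(1)}{\sqrt{8k}}\;,
\]
where $\Ps$ is the ground state energy of the Sherrington--Kirkpatrick
spin glass. For data in general position the random circles attain this
value, whereas the single circle with $k$ successors cannot exceed
38.2\% for any fixed $k$. The ranking changes at the default trimming,
which aims at 25\%. There the random circles lose at least a multiple
of $1/\sqrt k$, while disjoint blocks lose about $1/(16k)$, which is
optimal.

The hard part is the bound for all choices of pairs. It asks how small
the gap between the densest and the sparsest half of a graph can be.
\citet{EGPS88} found the order of this gap, and \citet{BS06} showed
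that positive and negative discrepancy cannot both be small. For one-sided bounds
see \citet{Alon97}, \citet{RST23} and \citet{JTY26}. These results do
not give the sharp constant. \citet{DMS17} computed it for random
regular graphs, and \citet{EMS23} extended the lower bound to locally
treelike regular graphs, improving on \citet{Lyons17}. They needed a
hypothesis on the spin glass that has since been proved
\citep{Lop26,Chen26}. We obtain the sharp constant for the gap without
assuming regularity or anything about short cycles.

Section~\ref{sec:prelim} introduces the designs and the estimators.
Section~\ref{sec:bdv} states the breakdown results.
Section~\ref{sec:more} presents the graph inequality behind them and
looks at other designs, and Section~\ref{sec:concl} sums up. All proofs
are in the Supplementary Material.

\section{Preliminaries}\label{sec:prelim}

\subsection{Pair designs}

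A {\it design} is a list of $N=kn$ pairs $\{i,j\}$ with $i\neq j$ in
$\{1,\ldots,n\}$. It does not depend on the data. We view it as a
multigraph of average degree $2k$, and denote by $\mu$ the largest
number of times that a pair is listed. For a set $S$ of cases, $e(S)$
is the number of listed pairs inside $S$. We put
\[
 L(j)=\min_{|S|=j}e(S)\qquad\mbox{and}\qquad U(j)=\max_{|S|=j}e(S)\;.
\]
For integer $k$ we will meet three designs.
\begin{itemize}
\item The {\it circulant design} of \citet{DN24} pairs $i$ with
 $i+1,\ldots,i+k$ modulo $n$, after a relabeling of the cases.
\item The {\it random cycle design} of \citet{RR26} is the union of $k$
 independent, uniformly distributed cycles through all $n$ cases.
\item The {\it block design}, used for U-statistics by \citet{LX10},
 splits the cases into blocks of size $2k+1$ and takes all pairs inside
 each block. One block may be smaller, so that $N=kn-O(k^2)$.
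\end{itemize}

\subsection{Trimmed estimators on a design}\label{sec:est}

The dataset $\bZ$ has rows $(y_i,\bx_i)\in\mathbb R^{p+1}$, with $p$
fixed and no missing values. We call it in {\it general position} if
every nonzero linear function takes at least $n-p$ different values on
its rows. This holds almost surely for a sample from a density. For
$1\leqslant q\leqslant N$ let
\begin{equation}\label{eq:obj}
 \Psi(\bbeta)=\min_{|H|=q}\;\sum_{\{i,j\}\in H}
 \big(y_i-y_j-(\bx_i-\bx_j)^\top\bbeta\big)^2,
\end{equation}
where $H$ runs over the sublists of the design. We consider three
estimators, all computed exactly and without reweighting.
\begin{enumerate}[(i)]
\item The {\it trimmed scale} $\hsigma=(\Psi(\bzero)/q)^{1/2}$. Up to a
 constant this is the minimum covariance determinant (MCD) scale of the
 response differences, with center fixed at zero. We require
 $\log\hsigma$ to stay bounded. The analog of $Q_n$, the $q$-th smallest
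 absolute difference, lies between $\hsigma$ and $\sqrt q\,\hsigma$ and
 so has the same breakdown value.
\item {\it LTS on the differences}, that is, any minimizer of $\Psi$.
 We require all minimizers to stay bounded.
\item {\it CellLTS}. It first imputes the regressors and obtains their
 scales $\hsigma_j$ from the cellwise MCD \citep{RR24}, whose
 eigenvalue constraint gives $\hsigma_j\geqslant a_0$ for a constant
 $a_0>0$. It divides the response by $\hsigma$ and regressor $j$ by
 $\hsigma_j$, and finds the $\bb$ minimizing
 $\Psi(\bb)+\lambda\|\bb\|^2$ on these data, with $\lambda>0$. The
 slopes are $\widehat\beta_j=\hsigma b_j/\hsigma_j$. We require
 $(\bhbeta,\log\hsigma)$ to stay bounded. Thus a breakdown of the
 response scale counts as a breakdown of the method, which is undefined
 when $\hsigma=0$. We do not consider the intercept.
\end{enumerate}
The breakdown value $\eps_n^*$ \citep{DH83} is the smallest fraction
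$m/n$ for which the requirement fails over all contaminated datasets.
In (i) and (ii) these are obtained by replacing at most $m$ rows, and
in (iii) by replacing at most $m$ cells per column. The design is held
fixed, so for a random design $\eps_n^*$ is a random variable.

With all pairs one takes $q=h(h-1)/2$ for some $h\approx\alpha n$ with
$\alpha\geqslant1/2$. Then $q\approx\alpha^2N$, and the breakdown value
is about $1-\alpha$. The default of cellLTS is $\alpha=3/4$.

\subsection{The Parisi constant}

For independent standard Gaussian $g_{ij}$, the Parisi constant is
\[
 \Ps=\lim_{n\to\infty}\frac1n\E\max_{v\in\{-1,1\}^n}\mathcal H(v),
 \qquad \mathcal H(v)=\frac1{\sqrt{2n}}\sum_{i,j=1}^ng_{ij}v_iv_j\;.
\]
It satisfies $\Ps\leqslant\sqrt{2/\pi}$, and numerically
$\Ps\approx0.7632$. Theorem~1.5 of \citet{DMS17} concerns a uniformly
random $d$-regular graph. It says that, with probability tending to 1
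as $n\to\infty$, its minimum and maximum bisection cut
\begin{equation}\label{eq:dms}
 n\big(d/4\mp\Ps\sqrt{d/4}+o(\sqrt d)\big)
\end{equation}
edges, where the last term refers to $d\to\infty$.

\section{Breakdown}\label{sec:bdv}

All results in this section hold for each of the estimators (i)--(iii).

\subsection{Counting pairs}

The two attacks in our example are essentially the only ones.

\begin{proposition}\label{prop:count}
(a) If $L(n-m)<q$ or $U(m)\geqslant q$, then
$\eps_n^*\leqslant m/n$.\\
(b) If $\bZ$ is in general position, $m+p\leqslant n$, and
\[
 U(m+p)+\mu(m+p)<q\leqslant L(n-m),
\]
then $\eps_n^*>m/n$.
\end{proposition}

So every majority of size $n-m$ has to contain more pairs than every
minority of size $m$.

\subsection{The maximal breakdown value}

\begin{theorem}\label{thm:max}
For every $\eta>0$ there is a $k_0$ such that the following holds for
$k\geqslant k_0$.
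\begin{enumerate}[(a)]
\item If $n\geqslant k^{k_0}$, then for every design with $kn$ pairs,
 every $q$ and every $\bZ$,
 \[\eps_n^*\leqslant\frac12-\frac{\Ps-\eta}{\sqrt{8k}}\;.\]
\item Fix an integer $k$, and use the random cycle design with
 $q=\lceil N/4\rceil$. With probability tending to 1 as $n\to\infty$,
 all $\bZ$ in general position have
 \[\eps_n^*\geqslant\frac12-\frac{\Ps+\eta}{\sqrt{8k}}\;.\]
\end{enumerate}
\end{theorem}

The random cycles, which were proposed for their stability, are thus
asymptotically optimal, including the constant. For $k=20$ the leading
terms give 44\%. This number is only indicative, as we do not bound the
remainder at a given $k$.

Part (a) uses the recent preprint of \citet{Lop26}. Without it, and
without any spin glass theory, our proof gives (a) with $0.7627$ in
place of $\Ps$.

\subsection{The usual trimming fractions}

In practice one gives up some breakdown to gain efficiency. We now keep
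the same fraction $\alpha^2$ of the pairs as the complete estimator does.

\begin{theorem}\label{thm:default}
Let $1/2<\alpha<1$ and $q=\lceil\alpha^2N\rceil$. There are $k_0$ and
$c>0$, depending only on $\alpha$, such that the following holds for
fixed $k$ as $n\to\infty$.
\begin{enumerate}[(a)]
\item If $k\geqslant k_0$, all designs with $N/n\to k$ eventually have
 \[\eps_n^*\leqslant1-\alpha-\frac{1-\alpha}{4k}
 +\frac1{(1-\alpha)k^{3/2}}\;.\]
\item If $(1+1/k)(1-\alpha)\leqslant\alpha^2$ and $\bZ$ is in general
 position, the block design eventually has
 \[\eps_n^*\geqslant1-\alpha-\frac{1-\alpha}{4k}\;.\]
\item If $k\geqslant k_0$, the random cycle design has
 $\eps_n^*\leqslant1-\alpha-c/\sqrt k$ with probability tending to 1.
\end{enumerate}
\end{theorem}

The condition in (b) holds for large $k$ when
$\alpha>(\sqrt5-1)/2\approx0.618$, and for all $k$ when $\alpha=3/4$.
At the default trimming, blocks are therefore asymptotically optimal
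and random cycles are not. With $k=20$, blocks of 41 cases guarantee a
breakdown value above 24.6\% for large $n$.

\section{More about the designs}\label{sec:more}

\subsection{The densest and the sparsest half}

Theorem~\ref{thm:max}(a) is a consequence of the following inequality.

\begin{theorem}\label{thm:graph}
Let $s=\lfloor n/2\rfloor$. Every sequence of loopless multigraphs
whose average degree $d$ satisfies $d\to\infty$ and
$\log d/\log n\to0$ has
\[
 U(s)-L(s)\geqslant\big(\Ps/2-o(1)\big)\,n\sqrt d\;.
\]
\end{theorem}

By \eqref{eq:dms} the constant cannot be improved. In a random regular
graph, $U(s)-N/4$ and $N/4-L(s)$ each contribute half of the bound. But
in the block design $N/4-L(s)$ is only about $n/8$. Therefore the
theorem cannot be obtained by bounding the two terms separately. Short
odd cycles can shift both extremes upward, and we must show that they
cannot bring them closer together.

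The proof builds a dense half and a sparse half in small Gaussian
steps. Such constructions are due to \citet{Subag21} and \citet{Mon19},
and Gaussian steps with prescribed variances were used by
\citet{JSS25}. Our steps are sums over walks of lengths $0,\ldots,R$,
in the spirit of the test vectors of \citet{Nilli91}. They carry plus
signs for the dense half and alternating signs for the sparse half. In
a general graph we cannot compute the number of edges in either half.
We show instead that the two processes have asymptotically the same law
on every bounded set of vertices. In the difference, the unknown terms
then either cancel or have the right sign.

\subsection{Other designs}

\begin{proposition}\label{prop:other}
For each of the estimators (i)--(iii) the following holds.
\begin{enumerate}[(a)]
\item For fixed $k$ and any choice of $q$, the circulant and the block
 design have $\limsup_n\eps_n^*\leqslant(3-\sqrt5)/2\approx0.382$.
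\item Let $n=\ell^2+\ell+1$ for a prime $\ell$. Identify the cases with
 the points of the projective plane over $\mathbb F_\ell$, and pair
 distinct orthogonal points. Then $k\sim\sqrt n/2$ as $\ell\to\infty$.
 For $q=\lceil N/4\rceil$ and $\bZ$ in general position,
 \[\eps_n^*\geqslant\frac12-\frac{1/2}{\sqrt{8k}}-O(1/k)\;.\]
\end{enumerate}
\end{proposition}

The design in (b) is the polarity graph of \citet{ERS66}. Since
$1/2<\Ps$, it shows that Theorem~\ref{thm:max}(a) does need $n$ to be
large relative to $k$.

\section{Conclusion}\label{sec:concl}

Designs that are equivalent in variance can differ in robustness. For
large $k$ and much larger $n$, random cycles are optimal when the goal
is maximal breakdown, and disjoint blocks are optimal at the default
trimming.

Like all breakdown results, these describe the worst case. If the set
$S$ of contaminated cases is fixed before the cycles are drawn, then
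$e(S)/N$ is close to $(|S|/n)^2$ with high probability, just as for the
complete design. Our guarantees also cover outliers that depend on the
pairs, which is relevant when the pairs are fixed in the software. We
have not determined the optimal loss for $1/2<\alpha\leqslant0.618$,
nor when $k$ grows like a power of $n$.

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}\Large Supplementary Material\end{center}

Throughout, $A$ is the adjacency matrix of the design. Its entries are
nonnegative integers, its diagonal is zero, and
$e(S)=\frac12\bone_S^\top A\bone_S$. We write $s=\lfloor n/2\rfloor$,
$U=U(s)$ and $L=L(s)$. Section~\ref{supp:bdv} proves the breakdown
results, assuming Theorem~\ref{thm:graph}. That theorem is proved in
Section~\ref{supp:graph}, which uses only Lemma~\ref{lem:round} from
Section~\ref{supp:bdv}.

\section{Proofs of the breakdown results}\label{supp:bdv}

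\noindent{\bf Proof of Proposition~\ref{prop:count}.}
The cellLTS objective equals $q$ at $\bb=\bzero$. Hence
$\lambda\|\bb\|^2\leqslant q$ and
$\|\bhbeta\|\leqslant\hsigma\sqrt{q/\lambda}/a_0$, whatever the
regressors are. Since $\hsigma$ depends only on the response, (iii) has
the same breakdown value as (i). It remains to treat (i) and (ii).

(a) Take $S$ of size $m$ with $e(S)\geqslant q$ or $e(S^c)<q$. Let the
$w_i$ be distinct and nonzero on $S$, and zero elsewhere. For $i\in S$
replace $y_i$ by $t^2w_i$ and $\bx_i$ by $(tw_i,0,\ldots,0)^\top$.

If $e(S)\geqslant q$, then $t=0$ gives $\hsigma=0$. Moreover, $\Psi$
vanishes at $(t,0,\ldots,0)^\top$ for every $t$, so the minimizers are
unbounded.

If $e(S^c)<q$, every $H$ contains a pair with $w_i\neq w_j$, so
$\hsigma\to\infty$ as $t\to\infty$. Suppose that minimizers $\bbeta_t$
stay bounded along a sequence $t\to\infty$. We may assume that they
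share an optimal $H$. Then $\bbeta_t$ is a least squares fit on $H$.
Its first normal equation reads $t^3\sum_H(w_i-w_j)^2+O(t^2)=0$, which
is impossible.

(b) Let $S$ be a set of size $m$ containing the replaced cases. At
least $q$ pairs avoid $S$, so $\Psi(\bzero)$ is bounded by a constant
$\Psi_0$ that depends only on the clean data and $q$. In particular $\hsigma$
is bounded above.

Suppose that along a sequence of contaminations either $\hsigma\to0$,
or minimizers satisfy $\|\bbeta_t\|\to\infty$. Pass to a subsequence on
which $S$ and the optimal $H$ are fixed and, in the second case,
$\bbeta_t/\|\bbeta_t\|\to\bb$. Let $i,j\notin S$ be joined by a path in
$H$. In the first case, summing differences along the path gives
$y_i=y_j$. In the second case the residual differences on $H$ are at
most $\sqrt{\Psi_0}$ in absolute value. Summing them along the path and
dividing by $\|\bbeta_t\|$ gives $\bb^\top\bx_i=\bb^\top\bx_j$.

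In both cases a nonzero linear function is constant on the clean cases
of each component of $H$. By general position it is injective on the
original rows after at most $p$ of them are removed. So there is a set
$S'\supset S$ of size $m+p$ such that each component has at most one
case outside $S'$. Then every pair of $H$ meets $S'$, and every case of
$S'$ has at most one $H$-neighbor outside $S'$. This yields
$q\leqslant U(m+p)+\mu(m+p)$, a contradiction. \hfill$\square$

\medskip
The next lemma allows us to work with fractional sets.

\begin{lemma}\label{lem:round}
Let $c>0$ and let $j$ be an integer with $cn\leqslant j\leqslant(1-c)n$.
If $\pi\in[0,1]^n$ and $|\sum_i\pi_i-j|\leqslant1$, then
\[
 L(j)-\rho\leqslant\tfrac12\pi^\top A\pi\leqslant U(j)+\rho,
 \qquad\rho=3k\sqrt n/c\;.
\]
\end{lemma}

\begin{proof}
If $|S|\geqslant j$ then $e(S)\geqslant L(j)$, and deleting $|S|-j$
random elements destroys on average at most $2N(|S|-j)/j$ pairs. If
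$|S|<j$ then $e(S)\leqslant U(j)$, and adding $j-|S|$ random elements
creates on average at most $N(j-|S|)/(n-j)$ pairs. So $e(S)$ is always
within $(2k/c)\,\big||S|-j\big|$ of the interval $[L(j),U(j)]$. Now put
each $i$ in $S$ independently with probability $\pi_i$. Then
$\E e(S)=\frac12\pi^\top A\pi$ and
$\E\big||S|-j\big|\leqslant1+\sqrt n/2$.
\end{proof}

\begin{lemma}\label{lem:cycles}
Let $\eta>0$ and fix a sufficiently large $k$. With probability tending
to 1 the random cycle design has $\mu\leqslant2$, and both $U/N-1/4$
and $1/4-L/N$ lie between $(\Ps-\eta)/\sqrt{8k}$ and
$(\Ps+\eta)/\sqrt{8k}$.
\end{lemma}

\begin{proof}
The expected number of pairs lying on three cycles is $O(1/n)$, which
settles $\mu$. In a $2k$-regular design, a set $S$ of size $s$ that is
left by $b$ pairs has $e(S)=ks-b/2$. So by \eqref{eq:dms} the claim on
$U$ and $L$ holds, with $\eta/2$, for the random $2k$-regular graph.
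For $k\geqslant2$ that model is contiguous to the union of $k$ random
cycles conditioned on $\mu=1$ \citep{KW01,W99}, meaning that the same
events have probability tending to 1.

To remove the conditioning, note that $r$ given pairs lie on a random
cycle with probability $O(n^{-r})$, and with probability
$(1+o(1))(2/n)^r$ if they are disjoint. By factorial moments, the
number of pairs that a random cycle shares with a simple $2j$-regular
graph is asymptotically Poisson with mean $2j$. Hence
$P(\mu=1)\to e^{-k(k-1)}>0$, and the bounds with $\eta/2$ hold with
probability bounded away from zero. A transposition in one of the $k$
permutations changes $U$ and $L$ by at most 4. By Azuma's inequality
they are therefore within $O_P(\sqrt n)$ of their means, and the claim
follows.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:max}.}
We may assume $\eta<\Ps$.

(a) If the claim fails for every $k_0$, it fails along a sequence of
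designs with $k\to\infty$ and $\log k/\log n\to0$. Put
$m=\lfloor n/2-n(\Ps-\eta)/\sqrt{8k}\rfloor$ and
\[
 \tau=1-2m/n=(\Ps-\eta)/\sqrt{2k}+O(1/n)\;.
\]
Let $S_+$ and $S_-$ be sets of size $s$ that attain $U$ and $L$. Apply
Lemma~\ref{lem:round}, in which $\rho=o(n)$, to $(1-\tau)\bone_{S_+}$
and to $\bone_{S_-}+\tau\bone_{S_-^c}$. Since
$L\leqslant e(S_-^c)\leqslant N$, we get
\[
 U(m)\geqslant(1-2\tau)U-o(n),\qquad
 L(n-m)\leqslant L+\tau(N-2L)+\tau^2N+o(n)\;.
\]
Theorem~\ref{thm:graph} says that
$U-L\geqslant(\Ps-o(1))N/\sqrt{2k}$. Therefore
\[
 U(m)-L(n-m)\geqslant(1-2\tau)(U-L)-\tau(1+\tau)N-o(n)
 \geqslant(\eta-o(1))\frac N{\sqrt{2k}}>0\;.
\]
So every $q$ satisfies one of the conditions of
Proposition~\ref{prop:count}(a), and $\eps_n^*\leqslant m/n$. This is a
contradiction.

(b) Put $\omega=(\Ps+\eta/2)/\sqrt{8k}$,
$\theta=(\Ps+\eta)/\sqrt{8k}$ and $m=\lceil(1/2-\theta)n\rceil$. We
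work on the event of Lemma~\ref{lem:cycles} for $\eta/2$. Let $S$ have
size $n-m$ or $n-m-p$. Lemma~\ref{lem:round} applied to
$(s/|S|)\bone_S$ shows that, up to $o(1)$, the ratio $e(S)/N$ lies
between the two numbers $(1+2\theta)^2(1/4\pm\omega)$. Regularity gives
$e(S)-e(S^c)=k(|S|-|S^c|)=2\theta N+O(1)$. For large $n$ we thus have
\[
 \frac{L(n-m)}N\geqslant\frac14+(\theta-\omega)-\frac Ck\;,\qquad
 \frac{U(m+p)+\mu(m+p)}N\leqslant\frac14-(\theta-\omega)+\frac Ck\;,
\]
with an absolute constant $C$. For large $k$ the term
$\theta-\omega=\eta/\sqrt{32k}$ exceeds $C/k$, and
Proposition~\ref{prop:count}(b) applies. \hfill$\square$

\medskip
For Theorem~\ref{thm:default} we need a bound of Tur\'an type. The
first part of its proof is the weight shifting of \citet{MS65}, carried
out as in pipage rounding \citep{AS04}.

\begin{lemma}\label{lem:turan}
For every design and $1/2\leqslant\gamma<1$ there is a
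$\pi\in[0,1]^n$ with $\sum_i\pi_i=\gamma n$ and
\[
 \pi^\top A\pi\leqslant2\gamma^2N-\gamma(1-\gamma)n
 +\frac n{(1-\gamma)\sqrt k}\;.
\]
\end{lemma}

\begin{proof}
Start from $\pi=\gamma\bone$. Suppose two adjacent cases $i,j$ both
have weights in $(0,1)$. When weight is moved from one to the other,
$\pi^\top(A+I)\pi$ changes by a quadratic with leading coefficient
$2-2A_{ij}\leqslant0$. So we can make one of the two weights 0 or 1
without increasing it. Repeat this until the set $F$ of cases with
weight in $(0,1)$ has $e(F)=0$, and write $|F|=\phi n$. Then
$\|\pi\|^2\geqslant\gamma n-\phi n/4$, so
\[
 \pi^\top A\pi\leqslant2\gamma^2N+\gamma^2n-\|\pi\|^2
 \leqslant2\gamma^2N-\gamma(1-\gamma)n+\phi n/4\;.
\]
This suffices if $\phi(1-\gamma)\sqrt k\leqslant1$. Otherwise consider
$\pi^t=(\gamma-t\phi)\bone+t\bone_F$ for $t=\pm(1-\gamma)$. These
vectors lie in $[0,1]^n$, have sum $\gamma n$, and satisfy
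\[
 (\pi^t)^\top A\pi^t=2N(\gamma-t\phi)^2
 +2t(\gamma-t\phi)\bone^\top A\bone_F\;.
\]
Choose the sign at random with $\E t=\phi(1-\gamma)^2/\gamma$. The last
term then has mean zero, and the first has mean
$2N(\gamma^2-\phi^2(1-\gamma)^2)<2\gamma^2N-2n$. So one of the two
signs works.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:default}.}
(a) Lemmas~\ref{lem:round} and~\ref{lem:turan} give
\[
 \limsup_n\frac{L(\lceil\gamma n\rceil)}N\leqslant
 \gamma^2-\frac{\gamma(1-\gamma)}{2k}+\frac1{2(1-\gamma)k^{3/2}}\;.
\]
For $\gamma=\alpha+(1-\alpha)/(4k)-k^{-3/2}/(1-\alpha)$ the right side
equals
\[
 \alpha^2-\frac{2\alpha-1/2}{(1-\alpha)k^{3/2}}+O(k^{-2}),
\]
which is below $\alpha^2$ for large $k$. Now use
Proposition~\ref{prop:count}(a) with $m=n-\lceil\gamma n\rceil$.

(b) Put $\gamma=\alpha+(1-\alpha)/(4k)$ and
$m=\lceil(1-\gamma)n\rceil$. There are $b=\lceil n/(2k+1)\rceil$
blocks, so by convexity $L(j)\geqslant(j^2/b-j)/2$. Hence
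\[
 \liminf_n\frac{L(n-m)}N\geqslant\gamma^2-\frac{\gamma(1-\gamma)}{2k}
 \geqslant\gamma^2-\frac{\alpha(1-\alpha)}{2k}>\alpha^2.
\]
Also $\mu=1$ and $U(j)\leqslant kj$, and
$(k+1)(m+p)/N\to(1+1/k)(1-\gamma)<\alpha^2$. So
Proposition~\ref{prop:count}(b) applies.

(c) For large $k$, Lemma~\ref{lem:cycles} gives
$L/N\leqslant1/4-\Ps/(4\sqrt k)$ with probability tending to 1. Let $S$
attain $L$. By regularity $e(S^c)=L+O(1)$. For $1/2<\gamma<1$ put
$\tau=2\gamma-1$ and apply Lemma~\ref{lem:round} to
$\bone_S+\tau\bone_{S^c}$. This yields
\[
 \frac{L(\lceil\gamma n\rceil)}N\leqslant\tau+(1-\tau)^2\frac LN+o(1)
 \leqslant\gamma^2-\frac{\Ps(1-\gamma)^2}{\sqrt k}+o(1)\;.
\]
Take $\gamma=\alpha+c/\sqrt k$ with $c=\Ps(1-\alpha)^2/2$. For large
$k$ the limit of the right side is below $\alpha^2$, and
Proposition~\ref{prop:count}(a) applies. \hfill$\square$

\medskip
\noindent{\bf Proof of Proposition~\ref{prop:other}.}
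(a) In both designs, $m$ consecutive cases span $km-O(k^2)$ pairs.
Averaging over all sets of size $n-m$ gives
$L(n-m)\leqslant(1-m/n)^2N$. If $m/n\to\eps\in((3-\sqrt5)/2,1)$ then
$\eps>(1-\eps)^2$. So eventually $U(m)\geqslant L(n-m)$, and
Proposition~\ref{prop:count}(a) applies for every $q$.

(b) Let $A_0$ be $A$ with a 1 added on the diagonal at the $\ell+1$
self-orthogonal points. Then $A_0\bone=(\ell+1)\bone$ and
$A_0^2=\ell I+\bone\bone^\top$, so the other eigenvalues are
$\pm\sqrt\ell$. Thus $N=(n-1)(\ell+1)/2$, and every $S$ satisfies
$|2e(S)-(\ell+1)|S|^2/n|\leqslant n\sqrt\ell/4+\ell+1$. Hence
\[
 \big|e(S)/N-(|S|/n)^2\big|\leqslant1/(4\sqrt\ell)+O(1/\ell)\;.
\]
Proposition~\ref{prop:count}(b) now applies with
$m=\lceil n(1/2-1/(4\sqrt\ell)-C/\ell)\rceil$ for a large constant $C$.
Finally, $\ell=2k+O(1)$. \hfill$\square$

\section{Proof of the graph inequality}\label{supp:graph}

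We first describe the martingale that each vertex will follow. The
lemma combines the computation in Section~3 of \citet{Mon19} with the
theorem of \citet{Lop26}.

\begin{lemma}\label{lem:control}
For every $\delta>0$ there are an integer $T$, a compact interval
$\mathcal I\subset(0,\infty)$, and continuous functions
$f_t:\mathbb R^{t-1}\to\mathcal I$ for $t\leqslant T$ with the
following property. If $g_1,\ldots,g_T$ are independent standard
Gaussians and $f_t$ is evaluated at $(g_1,\ldots,g_{t-1})$, then
\[
 \sum_t\E[f_t]\sqrt{\E[f_t^2]}\geqslant\Ps-\delta,\qquad
 \E\,\mathrm{dist}\Big(\sum_tf_tg_t\,,[-1,1]\Big)^2\leqslant\delta^2.
\]
\end{lemma}

\begin{proof}
Let $W$ be a Brownian motion. Call a nonnegative, square integrable,
progressively measurable process $u$ {\it admissible} if
$|\int_0^1u_t\,dW_t|\leqslant1$, and put
$\mathcal J(u)=\int_0^1\E[u_t]\,\E[u_t^2]^{1/2}dt$. Both the stochastic
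integral and $\mathcal J$ are continuous on $L^2$. Consider step
processes on a grid $\{t/T\}$ whose values are bounded continuous
functions of the earlier increments of $W$ on that grid. These are
dense in $L^2$, and a nonnegative process can be approximated by ones
that are bounded away from zero. After absorbing the factor $T^{-1/2}$
into $f_t$, it therefore suffices to show that
$\sup\mathcal J(u)\geqslant\Ps$ over admissible $u$.

For $\beta>1$ let $\zeta$ be the distribution function of the Parisi
measure. Let $\Phi$ and $X$ solve
\begin{gather*}
 \Phi_t+\tfrac12\beta^2(\Phi_{xx}+\zeta(t)\Phi_x^2)=0,\qquad
 \Phi(1,x)=\log\cosh x,\\
 dX_t=\beta^2\zeta(t)\Phi_x(t,X_t)\,dt+\beta\,dW_t,\qquad X_0=0 .
\end{gather*}
Put $M_t=\Phi_x(t,X_t)$ and $u_t=\beta\Phi_{xx}(t,X_t)$. We use three
known facts.
\begin{itemize}
\item The support of the Parisi measure is an interval $[0,t_*]$ with
 $0<t_*<1$ \citep[Theorem~1.1]{Lop26}.
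\item We have $M_0=0$, $|M_t|\leqslant1$, $0<u_t\leqslant\beta$ and
 $dM_t=u_t\,dW_t$. The process
 $u_t+\beta\int_0^t\zeta(r)u_r^2\,dr$ is a martingale, and
 $\E M_t^2=t$ on the support. See \citet[Section~2]{Lop26} for these
 standard properties and their sources.
\item The free energy
 $\mathcal F(\beta)=\lim n^{-1}\E\log\sum_ve^{\beta\mathcal H(v)}$ has
 derivative $\mathcal F'(\beta)=\beta\int_0^1t\,\zeta(t)\,dt$
 \citep{Pan08}.
\end{itemize}
It follows that $\E u_t^2=1$ on $[0,t_*]$. On $[t_*,1]$ we have
$\zeta=1$, so $\Phi_x=\tanh x$ there. Thus
$\E u_{t_*}=\beta\E[1-M_{t_*}^2]=\beta(1-t_*)$, which is at most 1 by
Jensen's inequality. Hence $\E u_t=\beta\int_t^1\zeta(r)\,dr$ for
$t\leqslant t_*$. The process $u$ set to zero after $t_*$ is
admissible, with value
\[
 \beta\int_0^{t_*}\!\!\int_t^1\zeta(r)\,dr\,dt
 =\mathcal F'(\beta)-\frac\beta2(1-t_*)^2
 \geqslant\mathcal F'(\beta)-\frac1{2\beta}\;.
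\]
This tends to $\Ps$ as $\beta\to\infty$, since $\mathcal F$ is convex
and $\mathcal F(\beta)/\beta\to\Ps$.
\end{proof}

The value $0.7627$ mentioned after Theorem~\ref{thm:max} comes from
the martingale $\E[\mathrm{sign}(W_1)\mid W_t]$. Its integrand
$u_t=\sqrt{2/(\pi(1-t))}\exp(-W_t^2/(2-2t))$ is admissible and has
$\E u_t=\sqrt{2/\pi}$ and $\E u_t^2=2/(\pi\sqrt{1-t^2})$. So
$\mathcal J(u)=\frac2\pi\int_0^1(1-t^2)^{-1/4}dt>0.7627$, and this
number can replace $\Ps$ in the lemma and in the proof below.

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:graph}.}
Note that $d^r=o(n)$ for every fixed $r$. Put $\Delta=U-L+2\rho$, where
$\rho=o(n)$ is from Lemma~\ref{lem:round} with $c=1/3$. We must show
that $\liminf\Delta/(n\sqrt d)\geqslant\Ps/2$. By passing to a
subsequence we may assume that $\Delta\leqslant n\sqrt d$.

Fix $0<\eta<1/6$, $0<\delta<1/2$ and an integer $R\geqslant1$, and take
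$T$, $\mathcal I$ and $f_t$ from Lemma~\ref{lem:control}. All $O$ and
$o$ terms may depend on these choices. They are uniform in the vertices
and in the weight vector $u$ introduced in Step~2.

\medskip
\noindent{\bf Step 1. A large subgraph with few walks.}
Let $B=A-(d/n)\bone\bone^\top$, so that $\bone^\top B\bone=0$, and let
$\mathcal K=\{v\in[-1,1]^n:\sum_iv_i=0\}$. For $v\in\mathcal K$ and
$\pi=(\bone\pm v)/2$ we have
\[
 \tfrac12\pi^\top A\pi=N/4+(v^\top Bv\pm2\,\bone^\top Bv)/8\;.
\]
By Lemma~\ref{lem:round}, all the numbers
$v^\top Bv\pm2\,\bone^\top Bv$ lie in one interval of length $8\Delta$,
which contains 0. Therefore
\begin{equation}\label{eq:width}
 v^\top Bv-v'^\top Bv'\leqslant8\Delta
 \qquad\mbox{for all }v,v'\in\mathcal K,
\end{equation}
and also $|v^\top Bv|\leqslant8\Delta$ and
$|\bone^\top Bv|\leqslant2\Delta$. Any $w\in[-1,1]^n$ can be written as
$\bar w\bone+2v$, with $\bar w$ its mean and $v\in\mathcal K$. So
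$|w^\top Bw|\leqslant40\Delta$, and by polarization
$|w^\top Bw'|\leqslant80\Delta$ for all $w,w'\in[-1,1]^n$.

We turn this into an eigenvalue bound on most of the vertices, an idea
used by \citet{ACH10}. The factorization form of Grothendieck's theorem
\citep[Section~2]{Pisier12}, whose constant is below 2, provides
probability vectors $\nu,\nu'$ such that
\[
 |w^\top Bw'|\leqslant160\,\Delta\Big(\sum_i\nu_iw_i^2\Big)^{1/2}
 \Big(\sum_i\nu_i'w_i'^2\Big)^{1/2}\quad\mbox{for all }
 w,w'\in\mathbb R^n.
\]
The set $V_1=\{i:\nu_i+\nu_i'\leqslant2/(\eta n)\}$ has at least
$(1-\eta)n$ elements. The principal submatrix $B_{V_1}$ has operator
norm at most $\Lambda\sqrt d$, where $\Lambda=320/\eta$.

Next we make the degrees nearly equal. Let $S_0$ be the set of vertices
of $V_1$ whose degree inside $V_1$ differs from $d|V_1|/n$ by more than
$\eta d$. From $\|B_{V_1}\bone\|^2\leqslant\Lambda^2dn$ we get
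$|S_0|=O(n/d)$. Starting from $S=S_0$, keep adding to $S$ a vertex of
$V_1$ with more than $\eta d$ edges into $S$, as long as there is one.
If $S$ reached size $2|S_0|>0$, we would have
\[
 \eta d|S|<\bone_S^\top A\bone_S\leqslant
 (\Lambda\sqrt d+d|S|/n)|S|=O(\sqrt d)\,|S|,
\]
which is false for large $d$. So the process ends with $|S|=o(n)$. The
set $V=V_1\setminus S$ has $|V|\geqslant(1-2\eta)n$, and the degrees
$d_i$ inside $V$ lie in $[(1-3\eta)d,\,2d]$.

From now on $A$ and $B$ are restricted to $V$. Their absolute row sums
are $O(d)$ and $A-B$ has entries $d/n$. Hence
$A^r-B^r=\sum_{l<r}A^l(A-B)B^{r-1-l}$ has entries $O(d^r/n)=o(1)$.
Since $\|B\|\leqslant\Lambda\sqrt d$, we obtain
\begin{equation}\label{eq:walks}
 (A^r)_{ij}=O(d^{r/2})\qquad\mbox{for every fixed }r.
\end{equation}
The nonnegative matrix $D=\sum_{r=0}^{2R}d^{-r/2}A^r$ thus satisfies
\begin{equation}\label{eq:D}
 D_{ij}=O(1),\quad(AD)_{ii}=O(\sqrt d),\quad(ADA)_{ii}=O(d),\quad
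 \textstyle\sum_jD_{ij}=O(d^R).
\end{equation}

\medskip
\noindent{\bf Step 2. Two correlation matrices.}
For $u\in\mathcal I^V$ put $\xi_i=\sum_jA_{ij}u_j^2$, which is of exact
order $d$, and define the stochastic matrix
$Q_{ij}=A_{ij}u_j^2/\xi_i$. For $0\leqslant r,r'\leqslant R$ let
\[
 Y_r(i,l)=\sqrt{(Q^r)_{il}}\,,\qquad\Gamma_{rr'}=Y_rY_{r'}^\top.
\]
The rows of $Y_r$ have norm 1, and $(Q^r)_{il}=O(d^{-r})(A^r)_{il}$.
Because the powers of $A$ have integer entries,
\begin{equation}\label{eq:coef}
 d^{-(r+r')/2}\sum_l\sqrt{(A^r)_{il}(A^{r'})_{jl}}
 \leqslant d^{-(r+r')/2}(A^{r+r'})_{ij}\leqslant D_{ij}\;.
\end{equation}
Hence $0\leqslant\Gamma_{rr'}(i,j)=O(D_{ij})$. For $r<r'$, the
Cauchy--Schwarz inequality and \eqref{eq:walks} give
\begin{equation}\label{eq:cross}
 \Gamma_{rr'}(i,j)^2\leqslant\sum_{l:\,(A^r)_{il}\geqslant1}(Q^{r'})_{jl}
 \leqslant O(d^{-r'})(A^{r+r'})_{ij}=O(d^{-1/2}).
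\end{equation}
Moreover, since $A_{ij}^2\geqslant A_{ij}$,
\[
 \sum_jA_{ij}u_jY_r(j,l)\geqslant
 \Big(\sum_jA_{ij}u_j^2(Q^r)_{jl}\Big)^{1/2}=\sqrt{\xi_i}\;Y_{r+1}(i,l).
\]
Multiplying by $Y_{r+1}(i,l)$ and summing over $l$ yields, for $r<R$,
\begin{equation}\label{eq:gain}
 \sum_jA_{ij}u_j\,\Gamma_{r+1,r}(i,j)\geqslant\sqrt{\xi_i}\;.
\end{equation}
Now define the positive semidefinite matrices
\[
 K^\pm(u)=\frac1{R+1}\sum_{r,r'=0}^R(\pm1)^{r+r'}\Gamma_{rr'}\,,\qquad
 K^0(u)=\frac1{R+1}\sum_{r=0}^R\Gamma_{rr}\;.
\]
The diagonal of $K^0$ is 1, and $K^\pm_{ij}=K^0_{ij}+o(1)$ by
\eqref{eq:cross}. Let $C^\pm(u)$ be the correlation matrix of
$K^\pm(u)$. Then
\begin{equation}\label{eq:C}
 C^\pm_{ij}=(1+o(1))K^\pm_{ij}=O(D_{ij})\qquad\mbox{and}\qquad
 C^\pm_{ij}=K^0_{ij}+o(1).
\end{equation}

\medskip
\noindent{\bf Step 3. Two martingales.}
For each sign we construct random vectors $g_1^\pm,\ldots,g_T^\pm$ in
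$\mathbb R^V$. Given the first $t-1$ of them, put
$u^\pm_{ti}=f_t(g^\pm_{1i},\ldots,g^\pm_{t-1,i})$ and draw $g_t^\pm$
from $\mathcal N(0,C^\pm(u_t^\pm))$. Set
$M_i^\pm=\sum_tu^\pm_{ti}g^\pm_{ti}$.

Since $C^\pm$ has unit diagonal, at each vertex $i$ the variables
$g^\pm_{1i},\ldots,g^\pm_{Ti}$ are independent standard Gaussians. So
each vertex follows exactly the martingale of Lemma~\ref{lem:control}.
By orthogonality of martingale increments,
\begin{equation}\label{eq:cov}
 \E[M_i^\pm M_j^\pm]=\sum_t\E\big[u^\pm_{ti}u^\pm_{tj}
 C^\pm_{ij}(u_t^\pm)\big]=O(D_{ij}).
\end{equation}
Introduce the functions
\[
 F_{rr'}(u)=\frac1{n\sqrt d}\sum_{i,j}A_{ij}u_iu_j\,\Gamma_{rr'}(i,j),
\]
which are nonnegative and satisfy $F_{rr'}=F_{r'r}$. By \eqref{eq:D} we
have $\sum_{i,j}A_{ij}D_{ij}=O(n\sqrt d)$, so \eqref{eq:C} and
\eqref{eq:cov} give
\begin{equation}\label{eq:energy}
 \mathcal E^\pm:=\frac{\E[(M^\pm)^\top AM^\pm]}{n\sqrt d}
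 =\frac1{R+1}\sum_t\sum_{r,r'}(\pm1)^{r+r'}\E F_{rr'}(u_t^\pm)+o(1).
\end{equation}

\medskip
\noindent{\bf Step 4. The two processes look the same locally.}
We will show that
\begin{equation}\label{eq:same}
 \E F_{rr'}(u_t^+)-\E F_{rr'}(u_t^-)\to0\qquad\mbox{for all }r,r',t.
\end{equation}
Consider a family of functions of $u\in\mathcal I^V$, taken over all
graphs in our sequence. Call it {\it tame} if for every $\eps>0$ there
is a $b$ such that each member is uniformly within $\eps$ of a
polynomial whose degree and sum of absolute coefficients are at most
$b$. Tame families are uniformly bounded. Tameness is preserved by
products of boundedly many factors, and by linear combinations with any
number of terms whose absolute coefficients have a bounded sum. By
Weierstrass's theorem it is also preserved by applying a fixed function
that is continuous on a compact interval containing all the values.

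The functions $\xi_i/d$ are tame and bounded away from zero, so the
$d/\xi_i$ are tame. When $(A^r)_{il}>0$, the ratio
$d^r(Q^r)_{il}/(A^r)_{il}$ is the average of
$\prod_{a=1}^ru_{i_a}^2\,d/\xi_{i_{a-1}}$ over the walks
$i=i_0,\ldots,i_r=l$. So these ratios are tame, and so are their square
roots $\psi_{ril}$. We have
$Y_r(i,l)=d^{-r/2}\sqrt{(A^r)_{il}}\;\psi_{ril}$. By \eqref{eq:coef},
$\Gamma_{rr'}(i,j)$ is therefore a combination of the products
$\psi_{ril}\psi_{r'jl}$ with nonnegative coefficients of sum at most
$D_{ij}$. In view of \eqref{eq:D}, the functions $K^0_{ij}$ and
$F_{rr'}$ are tame.

For a tuple $J\in V^\ell$, in which repetitions are allowed, let
$g^\pm_{\leqslant t,J}$ collect the Gaussians at the vertices of $J$ up
to time $t$. We prove the following statement by induction on $t$.
\begin{quote}
$(\mathrm H_t)$ For every $\ell$ and every bounded continuous
$\varphi$, we have
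$\E\varphi(g^+_{\leqslant t,J})-\E\varphi(g^-_{\leqslant t,J})\to0$
uniformly in $J\in V^\ell$.
\end{quote}
For $t=0$ there is nothing to prove. Assume $(\mathrm H_{t-1})$. The
product of $\varphi(g_{\leqslant t-1,J})$ and a monomial of given
degree in $u_t$ is a fixed bounded continuous function of
$g_{\leqslant t-1,J'}$, for a longer tuple $J'$. Consequently
\begin{equation}\label{eq:tame}
 \E\big[\varphi(g^+_{\leqslant t-1,J})F(u_t^+)\big]
 -\E\big[\varphi(g^-_{\leqslant t-1,J})F(u_t^-)\big]\to0
\end{equation}
uniformly in $J$ and in $F$ from a tame family. For fixed
$\theta\in\mathbb R^\ell$, \eqref{eq:C} gives
\[
 \E\big[\exp(\mathrm i\,\theta^\top g^\pm_{t,J})\mid
 g_1^\pm,\ldots,g_{t-1}^\pm\big]
 =\exp\big(-\tfrac12\theta^\top K^0_{JJ}(u_t^\pm)\,\theta\big)+o(1).
\]
The main term is a tame function of $u_t^\pm$, and it is the same
function for both signs. By \eqref{eq:tame}, the characteristic
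functions of $g^+_{\leqslant t,J}$ and $g^-_{\leqslant t,J}$ thus
differ by $o(1)$ at each point, uniformly in $J$. These vectors have
standard Gaussian coordinates, so their laws are tight. Any sequence of
tuples therefore has a subsequence along which both laws converge, and
the two limits coincide. This proves $(\mathrm H_t)$. Finally,
\eqref{eq:same} is \eqref{eq:tame} with $\varphi=1$.

\medskip
\noindent{\bf Step 5. The difference of the energies.}
By \eqref{eq:same}, the terms of \eqref{eq:energy} with $r+r'$ even
cancel in $\mathcal E^+-\mathcal E^-$, and those with $r+r'$ odd are
doubled. The latter are nonnegative. We keep only the $2R$ terms with
$|r-r'|=1$ and use \eqref{eq:gain}, which gives
\begin{equation}\label{eq:diff}
 \mathcal E^+-\mathcal E^-\geqslant\frac{4R}{R+1}\;\frac1{n\sqrt d}
 \sum_t\sum_{i\in V}\E\Big[u^+_{ti}\sqrt{\xi_i(u_t^+)}\Big]-o(1).
\end{equation}
The variable $\xi_i(u_t^+)/d_i$ has mean $\E[f_t^2]$. Its variance is
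the average of $\mathrm{Cov}((u^+_{tj})^2,(u^+_{tl})^2)$ over the pairs
$(j,l)$, with weights $A_{ij}A_{il}/d_i^2$. By \eqref{eq:D} the
weighted average of $D_{jl}$ is $O(1/d)$, so the pairs with
$D_{jl}>d^{-1/2}$ have total weight $o(1)$. For the other pairs
$C^+_{jl}(u)=o(1)$ for all $u$. Conditioning successively at times
$T,\ldots,1$ shows that the characteristic function of
$(g^+_{tj},g^+_{tl})_{t\leqslant T}$ tends to that of $2T$ independent
standard Gaussians. So their covariance terms tend to zero uniformly.

Hence $\xi_i(u_t^+)/d_i\to\E[f_t^2]$ in $L^2$, uniformly in $i$. The
expectation in \eqref{eq:diff} is therefore
$\sqrt{d_i}\,(\E[f_t]\sqrt{\E[f_t^2]}+o(1))$, and
Lemma~\ref{lem:control} yields
\begin{equation}\label{eq:lower}
 \mathcal E^+-\mathcal E^-\geqslant
 \frac{4R}{R+1}(1-2\eta)\sqrt{1-3\eta}\;(\Ps-\delta)-o(1).
\end{equation}

\medskip
\noindent{\bf Step 6. Rounding.}
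Let $M$ be $M^+$ or $M^-$. By \eqref{eq:D} and \eqref{eq:cov},
$\E(\sum_iM_i)^2=O(nd^R)$. So replacing $A$ by $B$ changes
$\mathcal E^\pm$ by $o(1)$, and the mean $\bar M$ has
$\E\bar M^2=o(1)$. Let $w$ be $M$ with its entries clipped to $[-1,1]$,
and put $v=(w-\bar w\bone)/(1+|\bar w|)$. Extended by zeros outside
$V$, the vector $v$ lies in $\mathcal K$.

We have $|v_i-w_i|\leqslant2|\bar w|$ and
$|\bar w|\leqslant|\bar M|+\|M-w\|/\sqrt{|V|}$. Thus
$\|M-v\|\leqslant3\|M-w\|+2\sqrt n\,|\bar M|$, and
Lemma~\ref{lem:control} gives
$\E\|M-v\|^2\leqslant(9\delta^2+o(1))n$. It follows that
\[
 \E|M^\top BM-v^\top Bv|\leqslant
 \Lambda\sqrt d\;\E\big[\|M-v\|^2+2\sqrt n\,\|M-v\|\big]
 \leqslant(15\Lambda\delta+o(1))\,n\sqrt d\;.
\]
Apply \eqref{eq:width} to the two vectors $v$ obtained from $M^+$ and
$M^-$, take expectations, and use \eqref{eq:lower}. We find
\[
 \liminf\frac{8\Delta}{n\sqrt d}\geqslant
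 \frac{4R}{R+1}(1-2\eta)\sqrt{1-3\eta}\;(\Ps-\delta)-30\Lambda\delta\;.
\]
The constant $\Lambda$ depends only on $\eta$. Letting $\delta\to0$,
then $R\to\infty$ and then $\eta\to0$ gives
$\liminf\Delta/(n\sqrt d)\geqslant\Ps/2$. \hfill$\square$

\end{document}
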